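\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dv}{\mathfrak{d}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Tr}{Tr}
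\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title[Random tensors with many correlated spikes]{Limiting Alignments in Random Tensors with Polynomially Many Correlated Spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{random tensor theory, low-rank approximation, multi-spiked tensor PCA, growing rank}

\begin{document}

\begin{abstract}
We study the rank-$r$ least-squares fit of a symmetric tensor of order $d\ge3$ and dimension $N$ that consists of $r$ correlated spikes and Gaussian noise. For fixed $r$, Qi and Decurninge derived equations for the limiting weights and alignments of a critical point, assuming that these limits exist. We prove a corrected form of their equations for $r$ up to order $N^{(d-1)/2}$, with no convergence assumption. For well-conditioned spikes whose strengths exceed a constant independent of $r$ and $N$, there is a unique critical point near the signal. All its weights and alignments are within $O(\sqrt{\log(2r)/N})$ of an explicitly constructed solution. In a range that includes $r=N$, and ranks polynomially larger than $N$ when $d\ge7$, this critical point is the maximum likelihood estimator. Inverting the equations estimates all true weights and correlations at the same rate.
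\end{abstract}

\maketitle

\section{Introduction}

A large multiway array is often summarized by a sum of rank-one terms, which are then read as latent factors. Noise biases the fitted weights and turns the fitted vectors away from the true ones. A standard setting in which to quantify both effects is the multi-spiked tensor model
\begin{equation}\label{eq:model}
\sT=\sS+\sZ,\qquad \sS=\sum_{j=1}^r\beta_j u_j^{\otimes d},\qquad \sZ=\frac1{\sqrt N}\mathcal X .
\end{equation}
Here $d\ge3$, the $u_j\in\R^N$ are deterministic unit vectors, and $\mathcal X$ is the symmetrization of a tensor with independent $\mathcal N(0,1)$ entries. The maximum likelihood estimator (MLE) solves
\begin{equation}\label{eq:mle}
\underset{\gamma_j\in\R,\ \|v_j\|=1}{\text{minimize}}\quad\Big\|\sT-\sum_{j=1}^r\gamma_jv_j^{\otimes d}\Big\| .
\end{equation}
The \emph{summary statistics} of a critical point $(\hat\gamma_j,\hat v_j)_j$ of this problem are its weights $\hat\gamma_j$ and its alignments $\langle u_i,\hat v_j\rangle$ and $\langle\hat v_i,\hat v_j\rangle$.

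The main theorem of Qi and Decurninge \cite[Theorem~5.2]{QD25} is a system of matrix equations for the limits of these statistics as $N\to\infty$. It assumes that the limits exist, which the authors conjecture for the MLE, and it keeps $r$ fixed. The argument needs a small rank, since it neglects a perturbation of rank $r^2$ in a matrix of size $rN$. Yet a principal reason to use tensors is that they can identify as many factors as there are dimensions, or more. We show that the statistics obey closed equations in that regime too, at constant signal-to-noise ratios.

\subsection{Related work}

The rank-one model goes back to Montanari and Richard \cite{MR14}. The limiting alignment of its MLE was found in \cite{JLM20}, and recent non-asymptotic bounds appear in \cite{ADD26}. The approach through the Karush--Kuhn--Tucker (KKT) conditions and Stein's lemma is due to \cite{GCC22,SGC24}, and \cite{QD25} extends it to several correlated spikes. At fixed rank there are also exact results on information-theoretic limits \cite{CHL21,RR25}, on the number of critical points for orthogonal spikes \cite{Pic23}, and on unfolding \cite{SMG26}.

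When the rank is comparable to $N$, the perturbation bounds of Auddy and Yuan \cite{AY20} give error rates, up to constants, for orthogonal or nearly orthogonal components. Evert and De Lathauwer \cite{ED21} prove that a best approximation of an order-three tensor exists when the noise is small in Frobenius norm. In \eqref{eq:model} that norm has order $N^{(d-1)/2}$. The robust Kruskal theorem of \cite{BCV14} has constants that grow polynomially with the size of the problem. We know of no published result that determines the summary statistics of \eqref{eq:mle} for a growing number of correlated spikes.

\subsection{Contributions}

Our results hold under a deterministic conditioning assumption on the spikes and for $\min_j|\beta_j|\ge\beta_0$, where $\beta_0$ does not depend on $r$ or $N$. The assumption covers $r=N$ spikes with $\langle u_i,u_j\rangle=q^{|i-j|}$, for any fixed $|q|<1$. It also covers $cN^{(d-1)/2}$ uniformly random spikes.

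The main result is Theorem~\ref{thm:main}. It shows that there is a unique critical point near the signal and determines all its summary statistics, uniformly and with an explicit error. The equations are those of \cite{QD25}, except that the equation for the resolvent needs an additional Hadamard factor. Corollary~\ref{cor:correction} shows that the factor cannot be omitted, even for $r=2$. Theorem~\ref{thm:mle} transfers the conclusion to the MLE for ranks up to order $N^{\max(1,m/2)}$, where $m=\lfloor(d-1)/2\rfloor$. Theorem~\ref{thm:inference} removes the bias from all the weights at once.

The proof uses no spectral law. Each KKT equation is a sum of products of $d$ inner products, and under our assumption $d-1$ of the factors already make the sum bounded. Errors can therefore be measured entrywise, and they do not accumulate over the $r$ components. Three applications of Stein's lemma then close the system.

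We do not find the sharp value of $\beta_0$. We treat the critical point that recovers all $r$ spikes, which is the case $s=r$ of \cite{QD25}, and we make no claim about computing it efficiently.

\subsection{Organization}

Section~\ref{sec:pre} collects notation and tools, and Section~\ref{sec:setting} states the assumption. Section~\ref{sec:system} solves the deterministic equations. Section~\ref{sec:align} contains the results on alignments and Section~\ref{sec:inference} those on inference. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

Tensors are written in calligraphic letters. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the spectral norm of a matrix or operator, and $\|\cdot\|_F$ is the Frobenius norm of a matrix. We write $\sW(z_1,\dots,z_k)$ for the contraction of a symmetric tensor with $k$ vectors, where $z^k$ stands for $k$ copies of $z$. The maximum of $\sW(z_1,\dots,z_d)$ over unit vectors is $\|\sW\|_{\rm op}$. The orthogonal projection onto symmetric tensors is $\Sym$, and rank means real symmetric rank. The Hadamard product is $\odot$, and $D_x=\diag(x)$.

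For $A\in\R^{N\times r}$ and $B\in\R^{r\times r}$ we put
\[
\|A\|_{(p)}=\max_{\|w\|=1}\|A^\top w\|_p,\qquad
|B|_p=\text{the largest $\ell_p$ norm of a row or column of $B$}.
\]
Both decrease with $p$. In particular $\|A\|_{(2)}=\|A\|$, while $\|A\|_{(\infty)}$ is the largest column norm and $|B|_\infty$ is the largest modulus of an entry.

\subsection{Matrix inequalities}

The norm $|\cdot|_1$ is submultiplicative and bounds the operator norm on every $\ell_p$. Both $|BB'|_\infty$ and $|B'B|_\infty$ are at most $|B|_1|B'|_\infty$. These facts and H\"older's inequality give
\begin{equation}\label{eq:holder}
\begin{gathered}
|A^\top A'|_p\le\|A\|_{(p)}\|A'\|_{(p)},\qquad \|AB\|_{(p)}\le\|A\|_{(p)}|B|_1,\\
|B_1\odot\dots\odot B_n|_1\le\prod_{a=1}^n|B_a|_p\quad\text{for }n\ge p .
\end{gathered}
\end{equation}
If $p\le d-1$ and the vectors $f_a,f'_a\in\R^r$ have $\ell_p$ norm at most $b$, then changing one factor at a time gives
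\begin{equation}\label{eq:product}
\Big|\sum_{j=1}^r\prod_{a=1}^df_a(j)-\sum_{j=1}^r\prod_{a=1}^df'_a(j)\Big|\le d\,b^{d-1}\max_a\|f_a-f'_a\|_\infty .
\end{equation}
We also use Schur's inequalities. For positive semidefinite $B$ and $B'$, the eigenvalues of $B\odot B'$ lie between $\lambda_{\min}(B)\min_jB'_{jj}$ and $\|B\|\max_jB'_{jj}$.

\subsection{Gaussian calculations}

The coordinates of $\sZ$ in an orthonormal basis $(\sE_\alpha)$ of the symmetric tensors are independent $\mathcal N(0,1/N)$. We write $\partial_\alpha$ for the corresponding derivatives. A $b$-Lipschitz function $f$ satisfies Gaussian concentration and Stein's lemma:
\begin{equation}\label{eq:gauss}
\PP\big(f(\sZ)-\E f(\sZ)>x\big)\le e^{-Nx^2/(2b^2)},\qquad
\E\big[\langle\sZ,\sE_\alpha\rangle f(\sZ)\big]=\frac1N\E\,\partial_\alpha f(\sZ).
\end{equation}
A net argument gives a constant $C_d$ with $\PP(\|\sZ\|_{\rm op}\ge C_d)\le e^{-N}$. Finally,
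\begin{equation}\label{eq:cov}
\sum_\alpha\sE_\alpha(z_1,\dots,z_d)\,\sE_\alpha(y^{d-1},e)=\frac1d\sum_{a=1}^d\langle z_a,e\rangle\prod_{b\ne a}\langle z_b,y\rangle .
\end{equation}

\section{General setting}\label{sec:setting}

As in \cite{QD25}, a \emph{critical point} is a solution of the KKT conditions
\begin{equation}\label{eq:kkt}
\Big(\sT-\sum_{j=1}^r\hat\gamma_j\hat v_j^{\otimes d}\Big)(\hat v_i^{d-1})=0,\qquad\|\hat v_i\|=1,\qquad i\in[r].
\end{equation}
Let $U$ and $\hat V$ have columns $u_j$ and $\hat v_j$, and put
\[
R=U^\top U,\qquad\hat R_{uv}=U^\top\hat V,\qquad\hat R_{vv}=\hat V^\top\hat V .
\]
Let $\beta_{\min}$ and $\beta_{\max}$ be the extreme values of $|\beta_j|$, and set $\eps_j=1/\beta_j$, $\eps=1/\beta_{\min}$ and $E=D_\beta^{-1}$.

For $Y,\Delta\in\R^{N\times r}$ with columns $y_j$ and $\delta_j$, define $J_Y\Delta=\sum_j\Sym(\delta_j\otimes y_j^{\otimes(d-1)})$ and $L_Y=d\,J_Y^*J_Y$. Explicitly,
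\begin{equation}\label{eq:L}
L_Y\Delta=\Delta\,(Y^\top Y)^{\odot(d-1)}+(d-1)\,Y\big((Y^\top Y)^{\odot(d-2)}\odot\Delta^\top Y\big).
\end{equation}
The operator $L=L_U$ is the linearization of the noiseless KKT conditions. Our assumption says that no direction is correlated with too many spikes, and that this linearization is well conditioned in the maximum norm.

\begin{assumption}\label{ass}
For some $p\in[2,d-1]$ and $K\ge1$,
\[
\|U\|_{(p)}\le K,\qquad\big|(R^{\odot(d-1)})^{-1}\big|_1\le K,\qquad
\|\Delta\|_{(\infty)}\le K\|L\Delta\|_{(\infty)}\quad\text{for all }\Delta\in\R^{N\times r}.
\]
\end{assumption}

Averaging $\|U^\top w\|_p^p$ over the unit sphere shows that the assumption forces
\begin{equation}\label{eq:rank}
r^{1/p}\le K\sqrt N .
\end{equation}
The next proposition shows that ranks of this order are attained and that strong correlations are allowed. Throughout, $m=\lfloor(d-1)/2\rfloor$.

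\begin{proposition}\label{prop:examples}
Assumption~\ref{ass} holds in each of the following cases.
\begin{enumerate}
\item $R\succeq\kappa\,\Id$ and $|R_{ij}|\le b\,q^{|i-j|}$, with $\kappa>0$ and $0<q<1$. Here $p=2$, the constant $K$ depends only on $(d,\kappa,b,q)$, and $R^{\odot m}\succeq\kappa\,\Id$.
\item $\|U\|_{(p)}\le K$ with $K\ge2$, and $\theta=|R-\Id|_{d-1}$ satisfies $\theta^{d-1}+(d-1)K\theta^{d-2}\le\frac12$.
\item With probability $1-Ce^{-cN}$, for $r\le cN^{p/2}$ independent uniform unit vectors, where $K$, $C$ and $c>0$ depend only on $d$. If $p\le\max(2,m)$, then also $R^{\odot m}\succeq\frac12\Id$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:examples}.
\end{proof}

Below, $\rho$, $\beta_0$ and $C$ are constants that depend only on $d$ and $K$. We call a critical point \emph{informative} if it has the form
\begin{equation}\label{eq:param}
\hat\gamma_j=\beta_j\|y_j\|^d,\qquad\hat v_j=\frac{y_j}{\|y_j\|},\qquad y_j=u_j+\eps_j\delta_j,\qquad\text{with }\|\Delta\|_{(p)}\le\rho .
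\end{equation}

\section{The deterministic equations}\label{sec:system}

The unknowns are a vector $\gamma\in\R^r$ and three $r\times r$ matrices $R_{uv}$, $R_{vv}$ and $H$. With $M=D_\gamma H^{-1}$, the equations are
\begin{align}
R\,D_\beta R_{uv}^{\odot(d-1)}&=R_{uv}M,\label{eq:sys1}\\
R_{uv}^\top D_\beta R_{uv}^{\odot(d-1)}&=R_{vv}M-\tfrac1d\,D_\gamma^{-1}HR_{vv}^{\odot(d-1)},\label{eq:sys2}\\
H^{-1}&=R_{vv}^{\odot(d-1)}-\tfrac{d-1}d\,D_\gamma^{-1}\big(R_{vv}^{\odot(d-2)}\odot H\big)D_\gamma^{-1}.\label{eq:sys3}
\end{align}
The first two are those of \cite[Theorem~5.2]{QD25}, where the role of $H$ is played by
\begin{equation}\label{eq:dictionary}
H'=-\tfrac1{d-1}\,G_r\big(\tfrac{\gamma_r}{d-1}\big)W_rD_\gamma,\qquad
W_r=\gamma_r\big(R_{vv}^{\odot(d-1)}\big)^{-1}D_\gamma^{-1},
\end{equation}
with $G_r$ the matrix of limiting resolvent traces given in \cite[Theorem~4.2]{QD25}.

The system may have several solutions, and we single one out by an iteration. Let $\mathscr K$ be the set of triples $\xi=(\Delta,\Sigma,\Omega)$, with $\Delta\in\R^{N\times r}$ and $\Sigma,\Omega\in\R^{r\times r}$ symmetric, such that $\|\Delta\|_{(p)}$, $|\Sigma|_p$ and $|\Omega|_p$ are at most $\rho$. We measure distances by
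\[
\|\xi\|_\infty=\|\Delta\|_{(\infty)}+|\Sigma|_\infty+|\Omega|_\infty .
\]
The three components will describe the mean of the displacement in \eqref{eq:param}, the Gram matrix of its fluctuations, and the block traces of the inverse Hessian. With a triple we associate
\begin{equation}\label{eq:matrices}
\begin{gathered}
Y=U+\Delta E,\qquad P=U^\top Y,\qquad Q=Y^\top Y+E\Sigma E,\\
F=D_\beta\big(Q^{\odot(d-1)}-P^{\odot(d-1)}\big)=(\Delta^\top Y+\Sigma E)\odot\sum_{a=0}^{d-2}Q^{\odot a}\odot P^{\odot(d-2-a)},\\
B=\tfrac{d-1}d\big(Q^{\odot(d-2)}\odot\Omega\big)E,\qquad A=Q^{\odot(d-1)}-EB,
\end{gathered}
\end{equation}
and we define
\begin{equation}\label{eq:Psi}
\Psi(\xi)=\Big(\Delta-L^{-1}\big[\Delta A+U(F-B)\big],\ \ \tfrac1dA^{-1}Q^{\odot(d-1)}A^{-1},\ \ A^{-1}\Big).
\end{equation}

\begin{theorem}\label{thm:system}
Under Assumption~\ref{ass}, if $\beta_{\min}\ge\beta_0$, then $\Psi$ maps $\mathscr K$ into itself and is a $\frac12$-contraction for $\|\cdot\|_\infty$. At its unique fixed point, with $D=\diag(Q_{jj}^{1/2})$, the quantities
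\begin{equation}\label{eq:principal}
D_\gamma=D_\beta D^d,\qquad R_{uv}=PD^{-1},\qquad R_{vv}=D^{-1}QD^{-1},\qquad H=D^{d-1}\Omega D^{d-1}
\end{equation}
solve \eqref{eq:sys1}--\eqref{eq:sys3}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:system}.
\end{proof}

We call \eqref{eq:principal} the \emph{principal solution}. By the next result, its statistics depend only on $(\beta,R)$, and they determine $(\beta,R)$ stably.

\begin{proposition}\label{prop:lipschitz}
Let $(\beta,U)$ and $(\beta',U')$ satisfy the hypotheses of Theorem~\ref{thm:system} with the same $d,r,p,K$, possibly in different dimensions. Put $\mu=|R-R'|_\infty$ and $\nu=\|\beta-\beta'\|_\infty$. Their principal solutions satisfy
\[
C^{-1}(\mu+\nu)\le\|\gamma-\gamma'\|_\infty+|R_{vv}-R'_{vv}|_\infty\le C(\mu+\nu),\qquad
|R_{uv}-R'_{uv}|_\infty\le C(\mu+\nu).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lipschitz}.
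\end{proof}

\section{Limiting alignments}\label{sec:align}

\subsection{Asymptotic results}

For $t\ge0$ let $\eta_t=(\sqrt{\log(2r)}+t)/\sqrt N$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, suppose that $\beta_{\min}\ge\beta_0$. With probability at least $1-Ce^{-N}$ there is exactly one informative critical point, and it is a strict local minimizer of \eqref{eq:mle}. For every $t\ge0$, outside a further event of probability at most $e^{-t^2}$,
\begin{equation}\label{eq:main}
\|\hat\gamma-\gamma\|_\infty+|\hat R_{uv}-R_{uv}|_\infty+|\hat R_{vv}-R_{vv}|_\infty\le C\eta_t,
\end{equation}
where $(\gamma,R_{uv},R_{vv})$ is the principal solution. The constants depend only on $d$ and $K$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The weights may have either sign and arbitrary ratios. Along any sequence of models with fixed $d$ and $K$, the bound \eqref{eq:rank} and the Borel--Cantelli lemma show that the left side of \eqref{eq:main} is almost surely $O(\sqrt{\log N/N})$.

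We can now compare \eqref{eq:sys3} with \eqref{eq:dictionary}. The matrix $G_r$ of \cite{QD25} solves $(G_rW_r)^2/(d(d-1))+zG_r+\Id=0$. At $z=\gamma_r/(d-1)$ this reads
\begin{equation}\label{eq:theirs}
H'^{-1}=R_{vv}^{\odot(d-1)}-\tfrac{d-1}d\,D_\gamma^{-1}H'D_\gamma^{-1}.
\end{equation}
Equation \eqref{eq:sys3} has the extra factor $R_{vv}^{\odot(d-2)}$, which accounts for the correlation between the matrices $\sZ(\hat v_i^{d-2})$ and $\sZ(\hat v_j^{d-2})$.

\begin{corollary}\label{cor:correction}
Let $r=2$, fix $\langle u_1,u_2\rangle\in(0,1)$, and let $\beta_1=2\beta_2$ be sufficiently large. The informative critical point satisfies the hypotheses of \cite[Theorem~5.2]{QD25}, but its limits do not satisfy \eqref{eq:sys1} with $H'$ in place of $H$.
\end{corollary}
\begin{proof}
The statistics converge almost surely by Proposition~\ref{prop:examples}(1) and Theorem~\ref{thm:main}. As $\beta_2\to\infty$ we have $\gamma_j/\beta_j\to1$, $R_{uv},R_{vv}\to R$ and $H\to(R^{\odot(d-1)})^{-1}$. Hence $W_2$ stays bounded, and the lower bound on $\gamma_2$ required in \cite{QD25} holds. If \eqref{eq:sys1} held with $H'$ as well as with $H$, the invertibility of $R_{uv}$ would give $H=H'$. Then \eqref{eq:sys3} and \eqref{eq:theirs} would give $H_{12}=0$, whereas $H_{12}$ has a nonzero limit.
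\end{proof}

\subsection{The maximum likelihood estimator}

Problem \eqref{eq:mle} is not convex, and its competitors may have arbitrarily large weights that nearly cancel. Under a stronger hypothesis we compare the informative critical point with all of them.

\begin{theorem}\label{thm:mle}
Suppose that Assumption~\ref{ass} holds with $p\le\max(2,m)$, that $R^{\odot m}\succeq K^{-1}\Id$, and that $\beta_{\min}^2\ge\beta_0\beta_{\max}$. With probability at least $1-Ce^{-N}$, the informative critical point is the unique solution of \eqref{eq:mle}, up to relabelling and sign changes that preserve each term. In particular, the MLE satisfies \eqref{eq:main}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mle}.
\end{proof}

For weights of comparable size, the required signal strength is again a constant. By Proposition~\ref{prop:examples}, the theorem applies to as many as $N$ spikes with geometrically decaying correlations, and to $cN^{\max(1,m/2)}$ random spikes.

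\section{Summary statistics inference from estimated signals}\label{sec:inference}

Qi and Decurninge propose to estimate $\beta$ and $R$ by reading their equations backwards. We use a minimum-distance version of this idea. Call $(\beta',U')$ admissible if it satisfies the hypotheses of Theorem~\ref{thm:system} with the given $p$ and $K$, and let $(\gamma',R'_{uv},R'_{vv})$ be its principal solution. Choose an admissible pair $(\beta^\star,U^\star)$ that minimizes
\[
\|\gamma'-\hat\gamma\|_\infty+|R'_{vv}-\hat R_{vv}|_\infty
\]
to within $N^{-1/2}$. This uses only observable quantities.

\begin{theorem}\label{thm:inference}
In the setting of Theorem~\ref{thm:main}, on the event \eqref{eq:main},
\[
\|\beta^\star-\beta\|_\infty+|R^\star-R|_\infty+|R^\star_{uv}-\hat R_{uv}|_\infty\le C\eta_t .
\]
\end{theorem}
\begin{proof}
The true pair is admissible, so $\|\gamma^\star-\gamma\|_\infty+|R^\star_{vv}-R_{vv}|_\infty\le C\eta_t$. Apply Proposition~\ref{prop:lipschitz}.
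\end{proof}

If the spikes were orthonormal and known, the data would reduce to $r$ independent $\mathcal N(\beta_j,1/N)$ variables. The best uniform error in that easier problem already has order $\eta_0$.

For nearly orthogonal spikes the components decouple, even when $r$ is much larger than $N$, and the estimator can be replaced by the rank-one formula. For large $|x|$ set
\[
h(x)=\frac2{1+\sqrt{1-4(d-1)/(dx^2)}},\qquad
\alpha(x)=\sqrt{1-\frac{h(x)^2}{dx^2}},\qquad
\omega(x)=\frac x{h(x)\,\alpha(x)^{d-2}} .
\]

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, on the event \eqref{eq:main}, every $j\in[r]$ satisfies
\[
|\omega(\hat\gamma_j)-\beta_j|+|\alpha(\hat\gamma_j)-\langle u_j,\hat v_j\rangle|\le C\big(\eta_t+|R-\Id|_\infty\big).
\]
\end{corollary}
\begin{proof}
Take $\beta'=\beta$ and $U'=\Id$ in dimension $r$. Then $\Psi$ preserves diagonal triples, so the principal solution is diagonal. Equation \eqref{eq:sys3} becomes a quadratic for $H'_{jj}$, whose bounded root is $h(\gamma'_j)$. Equations \eqref{eq:sys1} and \eqref{eq:sys2} then give $(R'_{uv})_{jj}=\alpha(\gamma'_j)$ and $\beta_j=\omega(\gamma'_j)$. Since $\alpha$ and $\omega$ are Lipschitz for large $|x|$, Proposition~\ref{prop:lipschitz} gives the claim.
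\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

(1) We have $\|U\|^2\le|R|_1\le C$, and Schur's inequality gives $R^{\odot n}\succeq\kappa\,\Id$ for all $n\ge1$. Choose an invertible map $\Theta$ of $\R^N$ such that the $\Theta u_j$ are orthonormal and $\|\Theta\|,\|\Theta^{-1}\|\le C$. Since $\Theta^{\otimes d}J_U\Delta=J_{\Theta U}(\Theta\Delta)$ and $L_{\Theta U}\succeq\Id$, we get $L\succeq c\,\Id$.

We pass to the maximum norm by the Combes--Thomas argument \cite{CT73}. The $(i,j)$ block of $L$ has norm at most $Cq^{|i-j|}$. Fix $i_0$ and let $W$ multiply the $j$th column by $e^{-x|j-i_0|}$. For a small constant $x>0$,
\[
\|WLW^{-1}-L\|\le C\sum_{n\in\mathbb Z}q^{|n|}(e^{x|n|}-1)\le c/2 .
\]
Hence $\|\delta_{i_0}\|\le\|W\Delta\|_F\le\frac2c\|WL\Delta\|_F\le C\|L\Delta\|_{(\infty)}$. The same argument applies to the symmetric matrix $R^{\odot(d-1)}$.

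(2) The diagonal blocks of $L$ are $\Id+(d-1)u_iu_i^\top\succeq\Id$. By H\"older's inequality, the off-diagonal part has norm at most $\theta^{d-1}+(d-1)K\theta^{d-2}\le\frac12$ with respect to $\|\cdot\|_{(\infty)}$. Likewise $|R^{\odot(d-1)}-\Id|_1\le\frac12$.

(3) Write $u_j=g_j/\|g_j\|$ with independent $g_j\sim\mathcal N(0,\Id/N)$. With the stated probability, all $\|g_j\|$ lie in $[0.9,1.1]$. For a fixed unit vector $w$,
\[
\PP\big(\|(\langle g_j,w\rangle)_j\|_p>Cr^{1/p}N^{-1/2}+x\big)\le e^{-Nx^2/2}.
\]
Taking a large $x$ and $w$ in a $\frac12$-net bounds $\|U\|_{(p)}$. Taking a small $x$, $w=u_i$ and $j\ne i$ makes $|R-\Id|_p$ smaller than any prescribed constant, provided $c$ is small. So (2) applies. If $p\le m$, then $|R^{\odot m}-\Id|_1\le\frac12$. If $p=2$, the standard bound on the least singular value of a tall Gaussian matrix gives $R\succeq\frac12\Id$, and Schur's inequality finishes the proof. \qed

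\section{Proof of Theorem~\ref{thm:system}}\label{app:system}

From now on $C_0$ denotes constants that depend only on $(d,K)$, while $C$ may also depend on $\rho$. We first fix $\rho$ large compared with the constants $C_0$. We then take $\beta_0$ so large that the terms $C\eps$ are as small as needed.

\begin{lemma}\label{lem:Lp}
For every $\Delta$ we have $\|\Delta\|_{(p)}\le C_0\|L\Delta\|_{(p)}$.
\end{lemma}
\begin{proof}
Let $W=R^{\odot(d-2)}\odot\Delta^\top U$, so that $W_{ji}=R_{ij}^{d-2}\langle\delta_j,u_i\rangle$. H\"older's inequality gives
\[
\sum_i|W_{ji}|\le C_0\|\Delta\|_{(\infty)},\qquad\sum_j|W_{ji}|\le C_0\|\Delta\|_{(p)} .
\]
By Riesz--Thorin interpolation, $W^\top$ has norm at most $C_0\|\Delta\|_{(\infty)}^{1/p}\|\Delta\|_{(p)}^{1-1/p}$ on $\ell_p$. Since $\Delta=(L\Delta-(d-1)UW)(R^{\odot(d-1)})^{-1}$,
\[
\|\Delta\|_{(p)}\le K\|L\Delta\|_{(p)}+C_0\|\Delta\|_{(\infty)}^{1/p}\|\Delta\|_{(p)}^{1-1/p}.
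\]
Now use Young's inequality and $\|\Delta\|_{(\infty)}\le K\|L\Delta\|_{(p)}$.
\end{proof}

\subsection{Invariance}
On $\mathscr K$, the inequalities \eqref{eq:holder} give $|P-R|_p+|Q-R|_p\le C\eps$. They then show that each of the matrices
\[
P^{\odot(d-1)}-R^{\odot(d-1)},\quad Q^{\odot(d-1)}-R^{\odot(d-1)},\quad B,\quad F-(d-1)R^{\odot(d-2)}\odot\Delta^\top U
\]
has $|\cdot|_1$ norm at most $C\eps$. Consequently
\begin{equation}\label{eq:bounds}
\begin{gathered}
|A^{-1}|_1\le2K,\qquad|(P^{\odot(d-1)})^{-1}|_1\le2K,\qquad|A|_1+|Q^{\odot(d-1)}|_1\le C_0,\\
\|\Delta Q^{\odot(d-1)}+UF-L\Delta\|_{(p)}\le C\eps,\qquad\|YB\|_{(p)}\le C\eps .
\end{gathered}
\end{equation}
Note that $\Delta A+U(F-B)=\Delta Q^{\odot(d-1)}+UF-YB$. By Lemma~\ref{lem:Lp}, the first component of $\Psi(\xi)$ has $\|\cdot\|_{(p)}$ norm at most $C\eps$. The other two are symmetric and have $|\cdot|_1$ norm at most $C_0$. So $\Psi(\mathscr K)\subset\mathscr K$.

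\subsection{Contraction}
The first component of $\Psi(\xi)$ is $-L^{-1}Z$, where $Z=\Delta A+U(F-B)-L\Delta$. For a unit vector $w$, expand $w^\top Ze_i$ in powers of $\eps_i$ and $\eps_j$, using the second expression for $F$. The terms of degree zero cancel. What remains is a bounded number of sums
\[
\sum_j\eps_i^a\eps_j^b\,f_1(j)\cdots f_d(j),\qquad a+b\ge1,
\]
in which each factor is $\Sigma_{ji}$, $\Omega_{ji}$, $\langle u_j,z\rangle$ or $\langle\delta_j,z\rangle$ with $z\in\{w,u_i,\delta_i\}$. Each factor has $\ell_p$ norm at most $C$ and is a $C$-Lipschitz function of $\xi$ with values in $\ell_\infty$. By \eqref{eq:product} and Assumption~\ref{ass}, the first component is $C\eps$-Lipschitz.

The entries of $A$ and $Q^{\odot(d-1)}$ are also $C\eps$-Lipschitz in $\xi$. The identity $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$ and \eqref{eq:bounds} give the same for the other two components. So $\Psi$ is a $\frac12$-contraction of the compact set $\mathscr K$. Its fixed point $\xi_*$ satisfies
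\begin{equation}\label{eq:stable}
\|\xi-\xi_*\|_\infty\le2\|\Psi(\xi)-\xi\|_\infty\qquad\text{for all }\xi\in\mathscr K .
\end{equation}

\subsection{Change of variables}
At the fixed point, $\Omega^{-1}=A$ is \eqref{eq:sys3}. The equation $\Delta A+U(F-B)=0$ is equivalent to $UD_\beta P^{\odot(d-1)}=YD_\beta A$. With $V=YD^{-1}$, this equation and the one for $\Sigma$ become
\[
UD_\beta R_{uv}^{\odot(d-1)}=VM,\qquad
R_{vv}=V^\top V+\tfrac1dD_\gamma^{-1}HR_{vv}^{\odot(d-1)}HD_\gamma^{-1}.
\]
Multiplying the first identity by $U^\top$ and by $V^\top$ gives \eqref{eq:sys1} and \eqref{eq:sys2}. \qed

\section{Proof of Proposition~\ref{prop:lipschitz}}\label{app:lipschitz}

In this proof $\eps$ denotes the larger of its two values, so that $|E-E'|_\infty\le\eps^2\nu$. Put $\tau=\mu+\eps^2\nu$. Primes mark the fixed point of the second model. It satisfies
\[
\Delta'=U'\Gamma,\qquad\Gamma=(B'-F')A'^{-1}.
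\]
Since $\|\Delta'\|_{(p)}\le C\eps$, we have $|\Gamma|_1\le C\eps$. Thus $\xi=(U\Gamma,\Sigma',\Omega')$ belongs to the set $\mathscr K$ of the first model.

The matrices $P$, $Q$ and $\Delta^\top Y+\Sigma E$ of this triple are expressed through $R$, $R\Gamma$, $\Gamma^\top R\Gamma$, $\Sigma'$ and $E$. They are therefore within $C\tau$ of the primed ones in $|\cdot|_\infty$. Moreover
\[
\Delta A+U(F-B)=U\Gamma(A-A')+U(F-F')-U(B-B'),
\]
which has $\|\cdot\|_{(\infty)}$ norm at most $C\tau$ by \eqref{eq:product}. Together with \eqref{eq:bounds}, this gives $\|\Psi(\xi)-\xi\|_\infty\le C\tau$. By \eqref{eq:stable}, the values of $U^\top\Delta$ and of $\Delta^\top\Delta+\Sigma$ at the two fixed points differ by at most $C\tau$ in each entry.

For any triple,
\begin{equation}\label{eq:expand}
\begin{gathered}
P=R+U^\top\Delta E,\qquad Q=P+E\Delta^\top U+E(\Delta^\top\Delta+\Sigma)E,\\
\beta_jQ_{jj}^{d/2}-\beta_j=\frac{(1+\eps_jx_j)^{d/2}-1}{\eps_j},\qquad
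x_j=2\langle u_j,\delta_j\rangle+\eps_j(\|\delta_j\|^2+\Sigma_{jj}).
\end{gathered}
\end{equation}
The last fraction is a smooth function of $(\eps_j,x_j)$, also at $\eps_j=0$. So, from one model to the other, the entries of $\gamma-\beta$ change by at most $C\tau$. Those of $R_{uv}-R$ and $R_{vv}-R$ change by at most $C\eps\mu+C\eps^2\nu$. This gives the upper bounds. It also gives
\[
\mu\le|R_{vv}-R'_{vv}|_\infty+C\eps\mu+C\eps^2\nu,\qquad
\nu\le\|\gamma-\gamma'\|_\infty+C\mu+C\eps^2\nu,
\]
and the lower bound follows for small $\eps$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We may assume that $N$ exceeds a constant, since otherwise the probability bound is vacuous. As in \cite{GCC22,QD25}, we apply Stein's lemma to the KKT conditions. To justify this we first construct a globally Lipschitz estimator, a device familiar from convex regression (see for instance \cite{BZ21}).

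\subsection{A Lipschitz minimizer}
Let $\mathscr B=\{\Delta:\|\Delta\|_{(p)}\le\rho\}$, and let $\mathscr C$ be the convex set of symmetric tensors $\sW$ with $\|\sW\|_{\rm op}\le C_d$. For $\Delta\in\mathscr B$ and $\sW\in\mathscr C$, put $Y=U+\Delta E$ and
\[
\sS_\Delta=\sum_j\beta_jy_j^{\otimes d},\qquad\ell(\Delta)=\frac1{2d}\|\sS+\sW-\sS_\Delta\|^2 .
\]
The gradient of $\ell$ is $J_Y^*(\sS_\Delta-\sS-\sW)$. For $\sW=\sZ$, its zeros in $\mathscr B$ are exactly the informative critical points. The Hessian is $L_Y$ plus a block diagonal operator with blocks $(d-1)\eps_i(\sS_\Delta-\sS-\sW)(y_i^{d-2})$. From
\begin{equation}\label{eq:telescope}
\sS_\Delta-\sS=\sum_{a=0}^{d-1}\sum_jy_j^{\otimes a}\otimes\delta_j\otimes u_j^{\otimes(d-1-a)}
\end{equation}
and H\"older's inequality we get $\|\sS_\Delta-\sS\|_{\rm op}\le C$. So these blocks have norm at most $C\eps$.

H\"older's inequality in \eqref{eq:L} shows that $L$ and $L_Y-L$ have norms at most $C_0$ and $C\eps$ with respect to $\|\cdot\|_{(\infty)}$. They are self-adjoint, so the same bounds hold for their spectral norms. The eigenvalues of $L$ are nonnegative, and hence at least $1/K$ by Assumption~\ref{ass}. Therefore $\nabla^2\ell\succeq\Id/(2K)$ and $\|J_Y\|\le C_0$ on $\mathscr B$.

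Let $\Delta(\sW)$ be the unique minimizer of $\ell$ on $\mathscr B$. Adding the variational inequalities at two minimizers gives
\[
\|\Delta(\sW)-\Delta(\sW')\|_F\le2K\sup_{\mathscr B}\|J_Y^*(\sW-\sW')\|_F\le C_0\|\sW-\sW'\| .
\]
Let $\Pi$ be the Euclidean projection onto $\mathscr C$. For a noise level $s\in[0,1]$, define
\[
\hat\Delta=\hat\Delta_s=\Delta(s\Pi\sZ),\qquad\tilde\Delta=\hat\Delta-\E\hat\Delta .
\]
These are $C_0$-Lipschitz functions of $\sZ$. For a fixed unit vector $w$, the variable $\|\tilde\Delta^\top w\|_p$ is $C_0$-Lipschitz because $p\ge2$. By \eqref{eq:gauss} and \eqref{eq:rank}, its mean is at most $C_0r^{1/p}N^{-1/2}\le C_0$. A union bound over a $\frac12$-net gives
\begin{equation}\label{eq:fluct}
\PP\big(\|\tilde\Delta\|_{(p)}>C_0x\big)\le e^{-Nx^2}\qquad(x\ge1).
\end{equation}

Let $\mathscr G$ be the open event on which $\|\sZ\|_{\rm op}<C_d$ and $\|\hat\Delta\|_{(p)}<\rho$. Call $s$ \emph{good} if $\|\E\hat\Delta_s\|_{(p)}\le\rho/2$. For good $s$, \eqref{eq:fluct} gives $\PP(\mathscr G^c)\le2e^{-N}$. Every scalar integrand below has $L^2$ norm at most $CN^d$, by boundedness and the Lipschitz property. The event $\mathscr G^c$ therefore contributes $O(e^{-N/3})$ to each expectation.

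\subsection{Stein's lemma}
For a Lipschitz map $w=w(\sZ)\in\R^N$, define
\[
\dv[w](z_1,\dots,z_{d-1})=\frac1N\sum_\alpha\sE_\alpha(z_1,\dots,z_{d-1},\partial_\alpha w).
\]
On $\mathscr G$, let $G_{ij}$ be the $N\times N$ blocks of the inverse Hessian at $\hat\Delta$, and let $\hat\Omega_{ij}=N^{-1}\Tr G_{ij}$. Off $\mathscr G$, put $\hat\Omega=0$. Then $\hat\Omega$ is symmetric and $|\hat\Omega|_p\le\|\hat\Omega\|\le2K$. So $(\hat\Delta,0,\hat\Omega)\in\mathscr K$, and we mark its matrices \eqref{eq:matrices} with hats. On $\mathscr G$ the gradient vanishes, which means that
\begin{equation}\label{eq:kktmatrix}
\big(\hat\Delta\hat Q^{\odot(d-1)}+U\hat F\big)e_i=s\,\sZ(\hat y_i^{d-1}),\qquad i\in[r].
\end{equation}

On $\mathscr G$, implicit differentiation gives $\partial_\alpha\hat\delta_i=s\sum_jG_{ij}\sE_\alpha(\hat y_j^{d-1})$. By \eqref{eq:cov},
\[
\dv[\hat\delta_i](z_1,\dots,z_{d-1})=\frac s{dN}\sum_j\Big[\Tr G_{ij}\prod_a\langle z_a,\hat y_j\rangle+\sum_a\langle G_{ij}z_a,\hat y_j\rangle\prod_{b\ne a}\langle z_b,\hat y_j\rangle\Big].
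\]
Suppose that the $z_a$ have norm at most $C$. Then $\sum_j\prod_{b\ne a}\langle z_b,\hat y_j\rangle^2\le C$, because $2(d-2)\ge p$. Also $\sum_j\|G_{ij}\|^2\le\sum_j\|G_{ij}\|_F^2\le4K^2N$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:div}
\dv[\hat\delta_i](z_1,\dots,z_{d-1})=\frac sd\sum_j\hat\Omega_{ij}\prod_a\langle z_a,\hat y_j\rangle+O(N^{-1/2})\qquad\text{on }\mathscr G .
\end{equation}
The error does not depend on $r$.

Now let $w$ be $C$-Lipschitz and bounded by $C$. Stein's lemma gives
\[
\E\,\sZ(\hat y_i^{d-1},w)=(d-1)\eps_i\,\E\,\dv[\hat\delta_i](\hat y_i^{d-2},w)+\E\,\dv[w](\hat y_i^{d-1}).
\]
For good $s$, we combine this with \eqref{eq:kktmatrix} and \eqref{eq:div} and obtain
\begin{equation}\label{eq:master}
\E\,w^\top\big(\hat\Delta\hat Q^{\odot(d-1)}+U\hat F-s^2\hat Y\hat B\big)e_i
=s\,\E\,\dv[w](\hat y_i^{d-1})+O\big(\eps N^{-1/2}+e^{-N/3}\big).
\end{equation}

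\subsection{The constraint is inactive}
Let $s$ be good and take a constant unit vector $w$ in \eqref{eq:master}, so that $\dv[w]=0$. Take the $\ell_p$ norm over $i$ and then the supremum over $w$. By \eqref{eq:rank} and \eqref{eq:bounds}, $\|L\,\E\hat\Delta_s\|_{(p)}\le C\eps+Ce^{-N/4}$. Lemma~\ref{lem:Lp} then gives $\|\E\hat\Delta_s\|_{(p)}\le\rho/4$.

The function $s\mapsto\|\E\hat\Delta_s\|_{(p)}$ is continuous, vanishes at $0$, and takes no value in $(\rho/4,\rho/2]$. So $s=1$ is good, and we keep this value from now on. On $\mathscr G$, strong convexity gives the first assertion of the theorem.

\subsection{Closing the equations}
Write $\eta=\eta_0$ and consider the deterministic triple
\[
\xi=(\Delta,\Sigma,\Omega)=\big(\E\hat\Delta,\ \E\tilde\Delta^\top\tilde\Delta,\ \E\hat\Omega\big).
\]
It lies in $\mathscr K$, since $|\Sigma|_p\le\E\|\tilde\Delta\|_{(p)}^2\le C_0$ by \eqref{eq:fluct}. Its matrices \eqref{eq:matrices} satisfy
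\[
P=\E\hat P,\qquad Q=\E\hat Q,\qquad\Delta^\top Y+\Sigma E=\E\hat\Delta^\top\hat Y .
\]

The left side of \eqref{eq:master} is a bounded number of sums over $j$ of products of $d$ factors, each bounded in $\ell_p$. The factor $\hat\Omega_{ij}$ occurs at most once in each product. Every other factor $f(j)$ is $C$-Lipschitz in $\sZ$, so $\E\max_j|f(j)-\E f(j)|\le C\eta$. By \eqref{eq:product}, we may replace these factors by their means at a cost $C\eta$. The resulting expression is affine in $\hat\Omega$, so we need no concentration for $\hat\Omega$. Thus
\begin{equation}\label{eq:closed}
\E[w^\top\hat\Delta]\,Ae_i+\E[w]^\top U(F-B)e_i=\E\,\dv[w](\hat y_i^{d-1})+O(\eta).
\end{equation}
The same replacement applies in \eqref{eq:div}. We make three choices of $w$. Errors in matrix identities are entrywise.

\begin{itemize}
\item For constant unit vectors $w$, we get $\|\Delta A+U(F-B)\|_{(\infty)}\le C\eta$.

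\item Take $w=(\Pi\sZ)(u_k^{d-1})$. It is bounded and Lipschitz, and it is centered because $\mathscr C=-\mathscr C$. Stein's lemma and \eqref{eq:div} give
\[
\E\langle w,\hat\delta_j\rangle=\E\,\dv[\hat\delta_j](u_k^{d-1})+O(e^{-N/3})=\tfrac1d\big(P^{\odot(d-1)}\Omega\big)_{kj}+O(\eta).
\]
By \eqref{eq:cov}, $\dv[w](\hat y_i^{d-1})=\frac{N+d-1}{dN}\hat P_{ki}^{d-1}$ on $\mathscr G$. So \eqref{eq:closed} becomes
\[
P^{\odot(d-1)}\Omega A=P^{\odot(d-1)}+O(\eta),
\]
and \eqref{eq:bounds} gives $\Omega=A^{-1}+O(\eta)$.

\item Take $w=\tilde\delta_k$. Then \eqref{eq:closed} and \eqref{eq:div} give $\Sigma A=\frac1d\Omega Q^{\odot(d-1)}+O(\eta)$. Hence $\Sigma=\frac1dA^{-1}Q^{\odot(d-1)}A^{-1}+O(\eta)$.
\end{itemize}
With Assumption~\ref{ass}, these three estimates say that $\|\Psi(\xi)-\xi\|_\infty\le C\eta$. By \eqref{eq:stable}, $\|\xi-\xi_*\|_\infty\le C\eta$.

\subsection{Concentration}
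The entries of $U^\top\hat\Delta$ and $\hat\Delta^\top\hat\Delta$ are $C$-Lipschitz in $\sZ$. Their means are the entries of $U^\top\Delta$ and $\Delta^\top\Delta+\Sigma$. By \eqref{eq:gauss} and a union bound, with probability at least $1-e^{-t^2}$ all $2r^2$ of them are within $C\eta_t$ of the corresponding values at $\xi_*$. By \eqref{eq:expand}, the statistics of \eqref{eq:param} and those of \eqref{eq:principal} are the same $C$-Lipschitz functions of these entries. This proves \eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:mle}}\label{app:mle}

\subsection{Matching two decompositions}
We first show that a tensor of rank at most $r$ close to a well-conditioned one has nearly the same directions. We split its terms into random halves and show that each true direction follows a single term. The tool is the linearity test of Blum, Luby and Rubinfeld \cite{BLR93}, with the Fourier analysis of \cite{BCHKS96}.

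\begin{lemma}\label{lem:match}
Let $\sW=\sum_{i=1}^r\gamma_iv_i^{\otimes d}$ and $\sW'=\sum_{j=1}^r\gamma'_j{v'_j}^{\otimes d}$, with unit vectors $v_i$ and $v'_j$. Suppose that $(V^\top V)^{\odot m}\succeq\kappa\,\Id$ with $\kappa>0$, and that $\gamma_-=\min_i|\gamma_i|>0$. After relabelling the $v'_j$ and changing their signs,
\[
\sum_i\|v_i-v'_i\|^2\le C(d,\kappa)\,\gamma_-^{-2}\|\sW-\sW'\|^2 .
\]
\end{lemma}

\begin{proof}
There is a linear map $\Theta:(\R^N)^{\otimes m}\to\R^r$ with $\Theta v_i^{\otimes m}=|\gamma_i|^{-1/2}e_i$ and $\|\Theta\|^2\le1/(\kappa\gamma_-)$. Applying $\Theta\otimes\Theta\otimes\Id$ to $\sW-\sW'$ gives
\[
\sD=\sum_ie_i\otimes e_i\otimes c_i-\sum_ja_j\otimes a_j\otimes c'_j,\qquad
c_i=\pm v_i^{\otimes(d-2m)},\quad c'_j\in\R\,{v'_j}^{\otimes(d-2m)},
\]
with $\|\sD\|\le\|\sW-\sW'\|/(\kappa\gamma_-)$. For $i\ne l$ we have $|\langle c_i,c_l\rangle|\le|\langle v_i,v_l\rangle|\le\mu$, where $\mu=(1-\kappa)^{1/m}<1$. We claim that
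\begin{equation}\label{eq:claim}
\sum_i\min_j\dist(c_i,\R c'_j)^2\le C\|\sD\|^2 .
\end{equation}
This implies the lemma. Indeed, $\dist(c_i,\R c'_j)^2\ge\frac12\min_\pm\|v_i\pm v'_j\|^2$. The $v_i$ that lie within $\frac12\sqrt{1-\mu}$ of some $\pm v'_j$ have distinct nearest partners. There are at most $C\|\sD\|^2$ other indices, and we match them arbitrarily.

By continuity, it suffices to prove \eqref{eq:claim} when the $a_j$ are linearly independent.

\emph{Step 1.} For $I\subset[r]$, let $\Pi_I$ be the orthogonal projection onto $\{a_j:j\in I\}^\perp$, and put $\pi_i(I)=1-(\Pi_I)_{ii}$. Then $\pi_i$ increases with $I$, and $\sum_i\pi_i(I)=|I|$. Write $x_i=\pi_i(I)$, $y_i=\pi_i(I^c)$ and
\[
\theta_i(I)=x_iy_i+(1-x_i)(1-y_i)=x_i(1-x_i)+y_i(1-y_i)+(x_i+y_i-1)^2 .
\]
Since $\sum_i(x_i+y_i)=r$, we have $\sum_i\theta_i(I)=2\sum_i(1-x_i)(1-y_i)$. The projection $\Pi_I\otimes\Pi_{I^c}\otimes\Id$ annihilates every primed term of $\sD$, and $\sum_{l\ne i}(\Pi_I)_{il}^2=x_i(1-x_i)$. Hence
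\begin{align*}
\|\sD\|^2&\ge\sum_{i,l}(\Pi_I)_{il}(\Pi_{I^c})_{il}\langle c_i,c_l\rangle\\
&\ge\sum_i(1-x_i)(1-y_i)-\frac\mu2\sum_i\big[x_i(1-x_i)+y_i(1-y_i)\big]\ge\frac{1-\mu}2\sum_i\theta_i(I).
\end{align*}
Thus $\sum_i\theta_i(I)\le k$ for every $I$, where $k=2\|\sD\|^2/(1-\mu)$.

\emph{Step 2.} Let $\phi_i(I)=\mathbf 1\{\pi_i(I)>\frac12\}$. Then $|\phi_i(I)-\pi_i(I)|\le\theta_i(I)$. If $\phi_i(I)=\phi_i(I^c)=1$, then $\theta_i(I)>\frac12$.

Take a partition $I_1,\dots,I_4$ of $[r]$, with empty parts allowed. Call $i$ \emph{consistent} if there is an $a$ such that, on the sixteen unions of parts, $\phi_i$ indicates whether part $a$ is used. At most $32k$ indices have $\phi_i(I)=\phi_i(I^c)=1$ for one of these unions $I$. For any other index, monotonicity gives $\sum_a\phi_i(I_a)\le1$, and the index is consistent if equality holds. Since $\sum_i\sum_a\phi_i(I_a)\ge r-4k$, at most $132k$ indices are inconsistent.

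Apply this to the partition generated by two independent uniform subsets $J,J'$ of $[r]$. Let $\lambda_i$ be the probability that $i$ is inconsistent, so that $\sum_i\lambda_i\le132k$. Fix $i$ with $\lambda_i<\frac14$. Put $f=(-1)^{\phi_i}$ and $f_T=\E[f(J)(-1)^{|T\cap J|}]$. Consistency implies $f(J)f(J')f(J\triangle J')=1$ and $f(J^c)=-f(J)$. Therefore
\[
\sum_Tf_T^3=\E\big[f(J)f(J')f(J\triangle J')\big]\ge1-2\lambda_i,\qquad|f_\emptyset|\le\lambda_i .
\]
As $\sum_Tf_T^2=1$, some nonempty $T$ has $f_T\ge1-2\lambda_i>\frac12$. For $j\in T$,
\[
f_T=\E\Big[\frac{f(J\setminus\{j\})-f(J\cup\{j\})}2\,(-1)^{|(T\setminus\{j\})\cap J|}\Big].
\]
The fraction lies in $\{0,1\}$ by monotonicity, so $|T|\ge2$ would give $f_T\le\frac12$. Hence $T=\{j\}$, which means that $\PP(\phi_i(J)\ne\mathbf 1\{j\in J\})\le\lambda_i$. In particular,
\begin{equation}\label{eq:dictator}
\E[\pi_i(J)\mid j\notin J]\le2\lambda_i+2\E\,\theta_i(J).
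\end{equation}

\emph{Step 3.} Keep $i$ and $j$ as above. For $J\ni j$, set
\[
g=\Pi_{J\setminus\{j\}}e_i,\qquad g'=\Pi_{J^c}e_i,\qquad x=\pi_i(J\setminus\{j\}),\qquad y=\pi_i(J^c).
\]
Contracting the primed part of $\sD$ with $g\otimes g'$ leaves a multiple of $c'_j$. The unprimed part gives $\sum_lg_lg'_lc_l$. By the Cauchy--Schwarz inequality, its distance from $c_i$ is at most $1-(1-x)(1-y)+\sqrt{xy}\le\frac32(x+y)$. Since $\|g\|\le1$,
\[
\dist(c_i,\R c'_j)^2\le2\|\sD(\cdot,\Pi_{J^c}e_i,\cdot)\|^2+9(x+y),
\]
where the norm of the contracted tensor is Euclidean. Given $j\in J$, both $J\setminus\{j\}$ and $J^c$ are uniform subsets of $[r]\setminus\{j\}$. Averaging and using \eqref{eq:dictator},
\[
\dist(c_i,\R c'_j)^2\le4\,\E\|\sD(\cdot,\Pi_{J^c}e_i,\cdot)\|^2+36\lambda_i+36\,\E\,\theta_i(J).
\]
If $\lambda_i\ge\frac14$, this bound holds trivially for any $j$. Summing over $i$ proves \eqref{eq:claim}, because $\sum_i\|\sD(\cdot,\Pi_{J^c}e_i,\cdot)\|^2\le\|\sD\|^2$.
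\end{proof}

\subsection{Control of the residual}

\begin{lemma}\label{lem:width}
With probability at least $1-2e^{-N}$, we have $|\langle\sZ,\sW\rangle|\le C\sqrt n\,\|\sW\|$ for all $n\ge1$ and all $\sW$ of rank at most $n$.
\end{lemma}
\begin{proof}
We use Warren's theorem \cite{War68}: any $h\ge q$ real polynomials of degree at most $d'$ in $q$ variables have at most $(4ed'h/q)^q$ strict sign patterns. We turn it into an entropy bound by random separation, as in \cite{Dud78}.

The tensors of rank at most $n$ are the image of a polynomial map of degree $d+1$ in $q=n(N+1)$ variables. Suppose that there are $e^{qx}$ such tensors of unit norm at mutual distances at least $\delta$, where $x\ge1$. A uniform random hyperplane through the origin separates a given pair with probability at least $\delta/\pi$. By a union bound, there are $h=\lceil3\pi qx/\delta\rceil$ hyperplanes that avoid all these points and separate all pairs. Warren's theorem gives $e^x\le Cx/\delta$, so $x\le C\log(4/\delta)$.

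Dudley's entropy integral now bounds the expected supremum of $\langle\sZ,\sW\rangle$ over unit tensors of rank at most $n$ by $C\sqrt{q/N}\le C\sqrt n$. By \eqref{eq:gauss}, the supremum exceeds its mean by $\sqrt{2n}$ with probability at most $e^{-nN}$. Sum over $n$.
\end{proof}

For matrices $A_1,\dots,A_n\in\R^{N\times r}$, let $A_1*\dots*A_n$ be the matrix whose $j$th column is the tensor product of their $j$th columns. Its Gram matrix is the Hadamard product of the $A_a^\top A_a$. Hence
\begin{equation}\label{eq:KR}
\|A_1*\dots*A_n\|\le\prod_a\|A_a\|_{(p)}\qquad(n\ge m),
\end{equation}
by \eqref{eq:holder} if $p\le m$ and by Schur's inequality if $p=2$.

We work on the intersection of $\mathscr G$ with the event of Lemma~\ref{lem:width}. Let $\hat\sS=\sum_j\hat\gamma_j\hat v_j^{\otimes d}$ and $\sR=\sT-\hat\sS$. Let $\gamma_-$ and $\gamma_+$ be the extreme values of $|\hat\gamma_j|$, which are within a factor two of $\beta_{\min}$ and $\beta_{\max}$. Since $\|\hat V-U\|_{(p)}\le C\eps$, \eqref{eq:KR} gives $\|\hat V^{*m}-U^{*m}\|\le C\eps$. With Schur's inequalities, this yields
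\begin{equation}\label{eq:gram}
(2K)^{-1}\Id\preceq\hat R_{vv}^{\odot n}\preceq C\,\Id\qquad(n\ge m).
\end{equation}

Write $[\sW]$ for the $N^m\times N^{d-m}$ flattening of $\sW$. By \eqref{eq:telescope} and \eqref{eq:KR}, the spectral norm of $[\hat\sS-\sS]$ is at most $C$. If $\sW$ has rank at most $n$, the nuclear norm of $[\sW]$ is at most $\sqrt n\|\sW\|$. Using Lemma~\ref{lem:width} and the KKT conditions, we obtain
\begin{equation}\label{eq:residual}
|\langle\sR,\sW\rangle|\le C\sqrt n\,\|\sW\|\quad\text{for $\sW$ of rank at most $n$},\qquad\sR(\hat v_j^{d-1})=0\quad\text{for all }j .
\end{equation}

\subsection{Comparison with an arbitrary competitor}
Let $\sS'=\sum_{j=1}^r\gamma'_j{v'_j}^{\otimes d}$ and $k=\|\sS'-\hat\sS\|^2/\gamma_-^2$. We show that
\begin{equation}\label{eq:goal}
|\langle\sR,\sS'\rangle|\le C\gamma_+k .
\end{equation}
By Lemma~\ref{lem:match}, we may assume that $v'_j=\hat v_j+z_j$ with $\sum_j\|z_j\|^2\le Ck$. Using pseudo-inverses, define
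\[
\Lambda(\sW)=(\hat V^{*m})^+\,[\sW]\,\big((\hat V^{*(d-m)})^+\big)^\top .
\]
By \eqref{eq:gram}, $\|\Lambda(\sW)\|_F\le C\|\sW\|$ and $\Lambda(\sum_jt_j\hat v_j^{\otimes d})=D_t$.

\emph{Few weights are large.} Let $I=\{j:|\gamma'_j|>8\gamma_+\}$. We have
\[
\Lambda(\sS')=(\Id+\Xi_1)D_{\gamma'}(\Id+\Xi_2)=D_{\hat\gamma}+\gamma_+\Xi_3,\qquad\|\Xi_a\|_F^2\le Ck .
\]
Each $\Xi_a$ has norm at most $\frac12$ on a subspace $W_a$ of codimension at most $Ck$. Suppose that $|I|$ exceeds the sum of the three codimensions. Then there is a unit vector $x\in W_2\cap W_3$ such that $(\Id+\Xi_2)x$ is supported on $I$ and $D_{\gamma'}(\Id+\Xi_2)x\in W_1$. The first expression for $\Lambda(\sS')$ gives $\|\Lambda(\sS')x\|>2\gamma_+$, and the second gives $\|\Lambda(\sS')x\|\le\frac32\gamma_+$. This contradiction shows that $|I|\le Ck$.

\emph{Expansion of the other terms.} Write
\[
\sS'=\sS'_I+\sum_{j\notin I}\gamma'_j\hat v_j^{\otimes d}+\mathcal L+\sQ,\qquad
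\sS'_I=\sum_{j\in I}\gamma'_j{v'_j}^{\otimes d},\qquad
\mathcal L=d\sum_{j\notin I}\gamma'_j\Sym\big(z_j\otimes\hat v_j^{\otimes(d-1)}\big).
\]
By \eqref{eq:gram}, $\|\mathcal L\|\le C\gamma_+\sqrt k$. Each term of the remainder $\sQ$ has at least two factors $z_j$. By polarization, $\sQ$ is a combination of $d$th powers of unit vectors whose coefficients have total modulus at most $C\gamma_+k$. So \eqref{eq:residual} gives
\[
|\langle\sR,\sS'-\sS'_I\rangle|=|\langle\sR,\sQ\rangle|\le C\gamma_+k .
\]
This proves \eqref{eq:goal} when $I$ is empty.

\emph{The large terms.} Otherwise $k\ge1/C$. Following Maurey's empirical method \cite{Pis81}, draw $\lceil k\rceil$ independent terms of $\sQ$ with probabilities proportional to the moduli of their coefficients, rescale them to have mean $\sQ$, and average. For some outcome, the average $\sQ_1$ satisfies $\|\sQ-\sQ_1\|\le C\gamma_+\sqrt k$. Its coefficients still have total modulus at most $C\gamma_+k$, so $|\langle\sR,\sQ_1\rangle|\le C\gamma_+k$.

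The tensor $\sW=\sS'_I+\sQ_1$ has rank at most $n=|I|+\lceil k\rceil\le Ck$. With $t_j=\hat\gamma_j-\gamma'_j\mathbf 1\{j\notin I\}$,
\[
\Big\|\sW-\sum_jt_j\hat v_j^{\otimes d}\Big\|=\|\sS'-\hat\sS-\mathcal L-\sQ+\sQ_1\|\le C\gamma_+\sqrt k .
\]
Applying $\Lambda$ shows that $D_t$ is within Frobenius distance $C\gamma_+\sqrt k$ of a matrix of rank at most $n$. Let $T$ index the $\min(n,r)$ largest $|t_j|$. The Eckart--Young theorem gives $\sum_{j\notin T}t_j^2\le C\gamma_+^2k$. By \eqref{eq:gram}, the tensor $\sW'=\sW-\sum_{j\in T}t_j\hat v_j^{\otimes d}$ has norm at most $C\gamma_+\sqrt k$, and its rank is at most $2n$. So \eqref{eq:residual} gives $|\langle\sR,\sW\rangle|=|\langle\sR,\sW'\rangle|\le C\gamma_+k$. This proves \eqref{eq:goal}.

Finally, $\langle\sR,\hat\sS\rangle=0$ and $\gamma_+/\gamma_-^2\le8/\beta_0$. For large $\beta_0$ we conclude that
\[
\|\sT-\sS'\|^2-\|\sT-\hat\sS\|^2=\|\sS'-\hat\sS\|^2-2\langle\sR,\sS'\rangle\ge\tfrac12\|\sS'-\hat\sS\|^2 .
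\]
So $\hat\sS$ is the unique best approximation of rank at most $r$. Its decomposition is unique by Lemma~\ref{lem:match} and \eqref{eq:gram}. \qed

\end{document}
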